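\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand\fX{\mathfrak X}
\newcommand\cS{\mathfrak S}
\newcommand\cB{\mathcal B}
\newcommand\cD{\mathcal D}
\newcommand\cK{\mathcal K}
\newcommand\R{\mathbb R}
\newcommand\Ex{\mathbb E}
\newcommand\T{\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{The number of designs needed for removing the points that do not support an E-optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rules that remove points from an $E$-optimal design problem using only the information matrices of $k$ designs and a dual bound that does not yet certify optimality. The method of Harman and Rosa [Statistics \& Probability Letters 147, 83--89, 2019] is such a rule with $k=1$. For any linear regression model, we confine the standardized regressors of the removable points to an explicit convex body and bound its volume. For the regressors $f(x)=x$ on the unit ball of $\R^m$, where all interior points are redundant, we give matching constructions. In this model, one design removes at most the fraction $(1+m/2)m^{-m/2}$ of the ball, and the largest fraction removable by $k$ designs is $((2+o(1))k/m^2)^{m/2}$ if $m\log^2m\ll k\ll m^2$. Removing a fixed positive fraction requires $m(m+1)/2-O(1)$ designs, and $m(m+1)/2$ designs suffice for any fraction less than one. For $D$- and $A$-optimality, one design suffices.
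\end{abstract}

\section{Introduction}

Take a linear regression model with uncorrelated observations, a finite or compact design space $\fX$, and a continuous regression function $f:\fX\to\R^m$ whose values span $\R^m$. A design $\xi$ is a finitely supported probability measure on $\fX$, with the information matrix
$$M(\xi)=\sum_x\xi(x)f(x)f^\T(x).$$
It is $E$-optimal if it maximizes the smallest eigenvalue $\lambda_1(M(\xi))$; see \cite{puk}. We denote the optimal value by $\lambda^*$. We write $\cS^m$ for the space of symmetric $m\times m$ matrices with the inner product $\tr(AB)$, $\preceq$ for the Loewner ordering, and $\cD$ for the set of nonnegative definite matrices in $\cS^m$ with trace one. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

Deletion methods use a nearly optimal design to discard points that support no optimal design. \cite{HarmanPronzato} gave such a method for $D$-optimality and showed by an example that its threshold is tight. \cite{Pronzato13} covered the strictly concave Kiefer's criteria, and \cite{PronzatoSagnol} and \cite{SagnolPronzato} treated $c$-, $A$- and $L$-optimality. For $E$-optimality, a deletion method was proposed by \cite{HarmanRosa}. More recent rules concern integer problems; see \cite{HarmanRosa25} for the determinant and \cite{Hendrych} for the smallest eigenvalue.

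\cite{HarmanRosa} observe that their method is weaker than those for the other Kiefer's criteria. One could hope to make up for this by a sharper inequality, by a better choice of the design, or by pooling all the designs visited by an algorithm. In this paper, we quantify what these three improvements can achieve together. We allow any correct rule that is based on $k$ information matrices and a dual bound, as long as a positive gap remains between them. The $k$ designs are common to all tested points, but they can be selected with full knowledge of the problem, and the gap can be arbitrarily small. We are not aware of an earlier lower bound on the number of designs needed for deletion.

The results are easiest to state for $f(x)=x$ on the unit ball of $\R^m$. Here, the optimal designs for all the Kiefer's criteria above are supported on the sphere. The methods of \cite{HarmanPronzato} and \cite{Pronzato13} remove any given compact subset of the open ball by means of a single, sufficiently good design. Let $V(m,k)$ be the supremum of the fraction of the ball that $k$ designs can remove under $E$-optimality. We prove that
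\begin{align*}
V(m,1)&\le(1+m/2)\,m^{-m/2},\\
V(m,k)&=\big((2+o(1))k/m^2\big)^{m/2}&&\text{if } m\log^2m\ll k\ll m^2,\\
V(m,k)&=\Theta(\Delta^{-1/2})&&\text{if } k=m(m+1)/2-\Delta,\ 1\le\Delta<m,
\end{align*}
and that $V(m,m(m+1)/2)=1$. Thus, before a fixed part of the ball can be removed, the information matrices must span all but a bounded number of the dimensions of $\cS^m$.

Section \ref{sNec} reduces the question, in any regression model, to the study of a convex body determined by the span of the information matrices. Section \ref{sVol} bounds the volume of this body. Section \ref{sEx} contains the matching constructions and a version with a finite design space of polynomial size.

\section{Necessary condition for removable points}\label{sNec}

For any compact set $\mathcal H\subset\cS^m$, the minimax theorem gives
\begin{equation}\label{eMinimax}
\max_{M\in\operatorname{conv}\mathcal H}\lambda_1(M)=\min_{E\in\cD}\max_{H\in\mathcal H}\tr(HE).
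\end{equation}
In particular, there is $E^*\in\cD$ such that $f^\T(x)E^*f(x)\le\lambda^*$ for all $x\in\fX$, with equality on the support of each $E$-optimal design (cf.\ \cite{puk}, Chapter 7). We call any such $E^*$ a \emph{dual matrix}. Its rank is at most the multiplicity of $\lambda^*$ as an eigenvalue of an $E$-optimal information matrix.

A \emph{$k$-summary} of the problem consists of the information matrices $M_1,\ldots,M_k$ of $k$ designs, possibly singular, and of $Z\in\cD$ and $h\in\R$ such that
\begin{equation}\label{eBound}
f^\T(x)Zf(x)\le h\quad\text{for all }x\in\fX
\end{equation}
and
\begin{equation}\label{eGap}
\lambda:=\max\big\{\lambda_1(M):M\in\operatorname{conv}\{M_1,\ldots,M_k\}\big\}<h.
\end{equation}
We always have $\lambda\le\lambda^*\le h$. Hence \eqref{eGap} excludes only the case in which a mixture of the $k$ designs is already certified to be optimal. The bound \eqref{eBound} need not be attained. Individual regressors, such as a maximizer in \eqref{eBound}, can be included as one-point designs.

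A regression problem is \emph{compatible} with the summary if it satisfies \eqref{eBound} and has $M_1,\ldots,M_k$ among its information matrices. We say that $x\in\fX$ is \emph{removable} if there is no compatible problem in which a point with the regressor $f(x)$ supports an $E$-optimal design. A correct rule that decides about $x$ from the summary and $f(x)$ can delete only removable points, whatever its computational cost.

The following sufficient condition is a direct extension of Theorem 1 of \cite{HarmanRosa}. For $k=1$, it is equivalent to their test $g_h(x,y)<1$, and \eqref{eGap} is their assumption $h>\lambda_1$.

\begin{lemma}\label{lTest}
The point $x$ is removable if, for some $y_1,\ldots,y_k\ge0$,
\begin{equation}\label{eTest}
f(x)f^\T(x)\prec\lambda I+\sum_{j=1}^ky_j(M_j-hI).
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda'\in[\lambda,h]$ be the optimal value of a compatible problem and let $E'$ be its dual matrix. Then $\tr(M_jE')\le\lambda'\le h$ for all $j$, so \eqref{eTest} gives $f^\T(x)E'f(x)<\lambda\le\lambda'$.
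\end{proof}

To construct compatible problems, we use the rank-one decomposition of \cite{SturmZhang} in the following form.

\begin{lemma}\label{lSplit}
Let $M,Z\succeq0$ and $E\succ0$. Then $M$ is a convex combination of at most $m$ matrices $uu^\T$ such that $u^\T Zu=\tr(MZ)$ and $u^\T Eu=\tr(ME)$.
\end{lemma}
\begin{proof}
We may assume $M\ne0$. Let $a=\tr(MZ)$ and $b=\tr(ME)>0$. The matrix $M^{1/2}(bZ-aE)M^{1/2}$ has zero trace, so it has zero diagonal in some orthonormal basis $q_1,\ldots,q_m$. For each nonzero $p_i=M^{1/2}q_i$, take the weight $w_i=p_i^\T Ep_i/b$ and the vector $u_i=p_i/\sqrt{w_i}$.
\end{proof}

For a linear subspace $L\subseteq\cS^r$ that contains a positive definite matrix, and for $z\in\R^r$, define
\begin{equation}\label{eNorm}
\begin{aligned}
\|z\|_L^2&=\min\{\tr K:K\in L,\ K\succeq zz^\T\}\\
&=\max\{z^\T Fz:F\succeq0,\ F-I\perp L\}.
\end{aligned}
\end{equation}
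The two semidefinite programs are mutually dual, and the first one is strictly feasible with compact level sets. The second expression shows that $\|\cdot\|_L$ is a norm and that $\|z\|_L\ge|z|$. We denote its closed unit ball by $\cB(L)$. If $I\in L$, then $\max_{|z|=1}\|z\|_L^2$ is the real version of a Lov\'asz-type number introduced by \cite{DSW}.

Fix a dual matrix $E^*$ of rank $r$ and write $E^*/\lambda^*=G^\T G$, where $G$ is $r\times m$. The standardized regressors $Gf(x)$ lie in the Euclidean unit ball of $\R^r$, and all those in its interior are redundant. The next theorem restricts which of them can be recognized as such.

\begin{theorem}\label{tNec}
For a $k$-summary, let
$$L=\operatorname{span}\{GG^\T,GM_1G^\T,\ldots,GM_kG^\T\}.$$
Then $Gf(x)\in\cB(L)$ for every removable $x$. Moreover, if $x$ supports no $E$-optimal design and $Gf(x)\notin\cB(L)$, there is a compatible problem with a finite design space in which the point with the regressor $f(x)$ supports every $E$-optimal design.
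\end{theorem}

\begin{proof}
The original problem is compatible, so it is enough to prove the second statement. Let $f=f(x)$, let $F$ attain the maximum in \eqref{eNorm} for $z=Gf$, and put $E_1=\lambda^*G^\T FG$. Since $F-I\perp L$,
$$E_1\in\cD,\qquad \tr(M_jE_1)=\tr(M_jE^*)\le\lambda^*,\qquad f^\T E_1f>\lambda^*.$$

Let $\mu_0$ be the maximum of $\lambda_1$ on $\operatorname{conv}\{M_1,\ldots,M_k,ff^\T\}$, so that $0\le\mu_0\le\lambda^*\le h$. If $\mu_0=h$, a maximizing mixture corresponds to an $E$-optimal design. It must then give zero weight to $ff^\T$, which contradicts \eqref{eGap}. We can therefore choose $\mu\in(\mu_0,h)$. Applying \eqref{eMinimax} and mixing the minimizer with a small amount of $I/m$, we obtain a positive definite $E_0\in\cD$ such that $\tr(M_jE_0)<\mu$ for all $j$ and $f^\T E_0f<\mu$.

By continuity, there is $t\in(0,1)$ for which $E=(1-t)E_0+tE_1$ and $\nu=(1-t)\mu+t\lambda^*$ satisfy $f^\T Ef=\nu$. In addition,
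$$E\succ0,\qquad\tr E=1,\qquad\tr(M_jE)<\nu,\qquad0<\nu<h.$$
For a small $w>0$, the matrix $M'=(\nu I-wff^\T)/(1-w)$ satisfies $0\prec M'\preceq hI$ and $\tr(M'E)=\nu$.

Apply Lemma \ref{lSplit} to each of $M_1,\ldots,M_k,M'$. Let the regressors of the new problem be $f$ and the resulting vectors, where we identify the vectors that agree up to sign. This problem is compatible, because $\tr(M_jZ)\le h$ and $\tr(M'Z)\le h$. Its regressors $u$ satisfy $u^\T Eu\le\nu$, and $wff^\T+(1-w)M'=\nu I$ is one of its information matrices. Its optimal value is thus $\nu$.

The information matrix $M$ of any optimal design satisfies $M\succeq\nu I$ and $\tr(ME)\le\nu$. As $E\succ0$, we get $M=\nu I$. Furthermore, the design can use only $f$ and the vectors $u_1,\ldots,u_m$ obtained from $M'$. Suppose that it does not use $f$. Then $\nu I$ is a convex combination of the $u_iu_i^\T$, so the $u_i$ are mutually orthogonal and all of them have positive weight. In this orthogonal basis, $wff^\T=\nu I-(1-w)M'$ is diagonal, which means that $f$ is parallel to some $u_i$. Finally, $f^\T Ef=u_i^\T Eu_i$ yields $f=\pm u_i$, a contradiction.
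\end{proof}

By the second statement, a redundant point with $Gf(x)\notin\cB(L)$ must be kept even by a rule that is required to preserve only one optimal design. Further valid inequalities \eqref{eBound}, with bounds $h_i\ge h$, do not help either if the rule has to be correct for elementary information matrices of any rank, as the method of \cite{HarmanRosa} is. Indeed, the problem with the elementary matrices $M_1,\ldots,M_k$, $ff^\T$ and $M'\preceq hI$ satisfies all of them.

\section{Volume of the removable region}\label{sVol}

Let $v(L)$ be the volume of $\cB(L)$ divided by the volume $\omega_r$ of the Euclidean unit ball. The following bounds apply to the subspace in Theorem \ref{tNec}, regardless of the choice of the designs.

\begin{theorem}\label{tVol}
Let $r\ge2$ and $k\ge1$, and let $L\subseteq\cS^r$ be a subspace of dimension at most $k+1$ containing a positive definite matrix. Put $\Delta=r(r+1)/2-k$.
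\begin{itemize}
\item[(a)] We have $\displaystyle v(L)\le\binom{k+r/2}{k}r^{-r/2}\le\Big(\frac{e(r+2k)}{r^2}\Big)^{r/2}$.
\item[(b)] If $\varepsilon:=(r\log^2r/k)^{1/4}\le1$, then $\displaystyle v(L)\le\Big((1+C\varepsilon)\frac{2k}{r^2}\Big)^{r/2}$, where $C$ is an absolute constant.
\item[(c)] If $\Delta\ge1$, then $v(L)\le9/\sqrt\Delta$.
\item[(d)] If $\Delta\ge r$, then $v(L)\le3(\Delta/r^2)^{\Delta/(288r)}$.
\end{itemize}
\end{theorem}

Part (a) rests on the homothety argument of \cite{RogersShephard}, which also appears in \cite{BlumKalai}. In the rest of this section, $g$ is a standard normal vector in $\R^r$.

\begin{proof}[Proof of (a)]
The set $\cK=\{K\in L:K\succeq0,\ \tr K=1\}$ is compact and convex, of dimension at most $k$. Let $K$ be uniformly distributed on it. If $s=\|z\|_L^2<1$, then $zz^\T\preceq sK_0$ for some $K_0\in\cK$. Every element of $sK_0+(1-s)\cK\subseteq\cK$ dominates $zz^\T$, hence $\Pr(K\succeq zz^\T)\ge(1-s)^k$.

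For a fixed $K$, the ellipsoid $\{z:zz^\T\preceq K\}$ has the volume $\omega_r(\det K)^{1/2}\le\omega_rr^{-r/2}$. With $a=r/2$, Fubini's theorem gives
$$r^{-r/2}\ge\frac1{\omega_r}\int_{\cB(L)}(1-\|z\|_L^2)^k\,dz=v(L)\int_0^1(1-s)^kas^{a-1}ds=v(L)\binom{k+a}{k}^{-1}.$$
For $s_0=a/(a+k)$, the last integral is at least $(1-s_0)^ks_0^a\ge(s_0/e)^a$. This proves the second inequality.
\end{proof}

\begin{proof}[Proof of (c) and (d)]
We may assume $\Delta\ge2$. Choose a subspace $N\subseteq L^\perp$ of dimension $c=\Delta-1$, and let $Q$ be the orthogonal projection of $gg^\T$ on $N$. If $Q\neq0$, the matrix $F=I+Q/\|Q\|_F$ is feasible in \eqref{eNorm}. Hence $\|g\|_L^2\ge|g|^2+\|Q\|_F$. The integral of $\exp(-\|z\|_L^2/2)$ over $\R^r$ is $(2\pi)^{r/2}v(L)$, so
\begin{equation}\label{eGauss}
v(L)=\Ex\exp\big(-(\|g\|_L^2-|g|^2)/2\big)\le\Ex\exp(-\|Q\|_F/2).
\end{equation}
Let $\Gamma$ be a standard normal element of $N$ and $\zeta$ a standard normal variable, with $g,\Gamma,\zeta$ independent. Given $g$, the ratio $g^\T\Gamma g/\zeta=\tr(\Gamma Q)/\zeta$ has the Cauchy distribution with scale $\|Q\|_F$. We use its characteristic function and then integrate over $g$ first:
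\begin{equation}\label{eFourier}
v(L)\le\Ex\exp\big(\mathrm i\,g^\T\Gamma g/(2\zeta)\big)\le\Ex\det(I+\Gamma^2/\zeta^2)^{-1/4}.
\end{equation}
The last integrand never exceeds one.

Part (c) is trivial for $\Delta\le81$, so let $c\ge81$. Denote the positive and negative parts of $\Gamma$ by $\Gamma_\pm$. The variables $\|\Gamma_\pm\|_F$ are $1$-Lipschitz functions of $\Gamma$, and they have the second moment $c/2$ by symmetry. By the Gaussian Poincar\'e inequality, their variances are at most one, so their means are at least $\sqrt c/2$. By Chebyshev's inequality, both variables are at least $\sqrt c/4$ outside an event of probability at most $32/c$. In that case,
$$\det(I+\Gamma^2/\zeta^2)\ge\|\Gamma_+\|_F^2\|\Gamma_-\|_F^2/\zeta^4\ge\big(c/(16\zeta^2)\big)^2.$$
Therefore \eqref{eFourier} gives $v(L)\le32/c+4/\sqrt c\le8/\sqrt c\le9/\sqrt\Delta$.

In part (d), we have $c\ge\Delta/2\ge r/2$. The Chernoff bound gives $\Pr(\|\Gamma\|_F^2<c/4)\le e^{-c/4}\le e^{-r/8}$. The matrix $\Gamma$ is an orthogonal projection of an $r\times r$ matrix with independent standard normal entries, whose mean spectral norm is at most $2\sqrt r$. Hence $\Ex\|\Gamma\|\le2\sqrt r$ by Jensen's inequality, and $\Pr(\|\Gamma\|>3\sqrt r)\le e^{-r/2}$ by Gaussian concentration. Outside these two events, the concavity of the logarithm yields
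$$\log\det(I+\Gamma^2/\zeta^2)\ge\frac{\|\Gamma\|_F^2}{9r}\log(1+9r/\zeta^2)\ge4s\log(1+9r/\zeta^2),\qquad s=\frac c{144r}.$$
By comparison with the moment of order $2\lceil s\rceil$, we have $\Ex|\zeta|^{2s}\le(2s+1)^s$. Thus
$$v(L)\le2e^{-r/8}+\Big(\frac{2s+1}{9r}\Big)^s\le2e^{-r/8}+(\Delta/r^2)^{\Delta/(288r)}.$$
The last term is at least $e^{-r/288}$, because $t\log(1/t)\le1$ for $t=\Delta/r^2$. The claim follows.
\end{proof}

Part (b) removes the factor $e$ from (a), and it requires two lemmas. For $B_1,\ldots,B_d\in\cS^r$, denote
$$\rho=\Big\|\sum_iB_i\otimes B_i\Big\|,\qquad\sigma^2=\Big\|\sum_{i,j}\tr(B_iB_j)B_iB_j\Big\|.$$
The first lemma selects suitable coordinates. It is a regularized variant of the change of density of \cite{Lewis} and \cite{Tomczak}.

\begin{lemma}\label{lWeights}
Let $I\in L\subseteq\cS^r$ and $d=\dim L\le\beta r$. There exist $W\succ0$ and $B_1,\ldots,B_d\in\cS^r$ such that
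\begin{equation}\label{eRep}
WKW=\sum_i\tr(B_iK)B_i\quad\text{for all }K\in L,
\end{equation}
and $\det W\ge\beta^{-r/2}$, $\|W\|\le2/\sqrt\beta$, $\rho\le1$, $\sigma\le4/\sqrt\beta$.
\end{lemma}

\begin{proof}
For a basis $A_1,\ldots,A_d$ of $L$ and $W\succ0$, let
$$\Psi(W)=\log\det\big(\tr(A_iWA_jW)\big)_{i,j}+2\beta\log\det W+4\sqrt\beta\tr W^{-1}.$$
A change of the basis changes $\Psi$ by a constant. For an orthonormal basis, the first term is at least $2d\log\lambda_1(W)$. Consequently, $\Psi(W)\to\infty$ if an eigenvalue of $W$ tends to $0$ or to $\infty$, and $\Psi$ has a minimizer $W$.

Choose the basis so that the matrices $C_i=W^{1/2}A_iW^{1/2}$ are orthonormal, and put $U=\sum_iC_i^2$. For $D\in\cS^r$, the derivative of $\Psi(W^{1/2}(I+tD)W^{1/2})$ at $t=0$ is $\tr\big((2U+2\beta I-4\sqrt\beta W^{-1})D\big)$. It vanishes for all $D$, so
$$W=2\sqrt\beta\,(U+\beta I)^{-1}.$$
It follows that $\|W\|\le2/\sqrt\beta$, $WUW\preceq I$ and $W^{1/2}UW^{1/2}\preceq2\sqrt\beta I$. Since $\tr U=d\le\beta r$, we also have $\det(U+\beta I)\le(2\beta)^r$, that is, $\det W\ge\beta^{-r/2}$.

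Let $B_i=W^{1/2}C_iW^{1/2}$. Expanding $W^{1/2}KW^{1/2}$ in the basis $C_i$ gives \eqref{eRep}. The symmetric matrix $\sum_iB_i\otimes B_i$ is similar, via $W^{1/2}\otimes W^{-1/2}$, to $\sum_i(WC_i\otimes I)(I\otimes C_iW)$. This is the product of a block row and a block column, each of norm $\|WUW\|^{1/2}\le1$. Hence the spectral radius, which equals $\rho$, is at most one. Finally, the Gram matrix of the $B_i$ has norm at most $\|W\|^2$, so
$$\sum_{i,j}\tr(B_iB_j)B_iB_j\preceq\|W\|^2\sum_iB_i^2\preceq\|W\|^3\,W^{1/2}UW^{1/2}\preceq\frac{16}\beta I.\qedhere$$
\end{proof}

The second lemma is a matrix chaos inequality. General inequalities of this kind, with unspecified constants, are given by \cite{BLNvH}, but we need the exact leading constant. We obtain it by a calculation in the Fock space; see \cite{BKNPW} for the use of Fock spaces in matrix concentration.

\begin{lemma}\label{lChaos}
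Let $X=\sum_i(g^\T B_ig-\tr B_i)B_i$. For every integer $p\ge1$,
$$\Ex\|X\|\le r^{1/(2p)}(2\rho+8p\sigma).$$
\end{lemma}

\begin{proof}
Identify the $n$th Hermite subspace of the Gaussian $L^2$ space with the symmetric tensors in $(\R^r)^{\otimes n}$ in the usual isometric way. The adjoint $\partial_a^*=g_a-\partial_a$ of the partial derivative then maps a tensor $\psi$ of order $n$ to $\sqrt{n+1}$ times the symmetrization of $e_a\otimes\psi$. For $B\in\cS^r$,
$$g^\T Bg-\tr B=\sum_{a,b}B_{ab}(\partial_a^*\partial_b^*+\partial_a\partial_b+2\partial_a^*\partial_b).$$
Accordingly, the multiplication by $X$ on $\R^r$-valued polynomials splits as $T+T^*+2D$, where $T$ raises the order by two and $D$ preserves it.

Define $J:\R^r\to(\R^r)^{\otimes3}$ by $Ju=\sum_{i,b}B_iu\otimes B_ie_b\otimes e_b$. Then $\|J\|=\sigma$. On the order $n$, the operator $T$ is $\sqrt{(n+1)(n+2)}\,J\otimes I$ followed by a symmetrization, so its norm is at most $(n+2)\sigma$.

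On the order $n$, the operator $D$ is the restriction of $\sum_{l=1}^nR_l$. Here $R_l$ acts as $\sum_iB_i\otimes B_i$ on the factor $\R^r$ of the values and on the $l$th tensor factor, so $\|R_l\|=\rho$. For $l\ne l'$, the product $R_lR_{l'}$ acts as $\sum_{i,j}B_iB_j\otimes B_i\otimes B_j$. Up to permutations of the factors, this is the composition of $J\otimes I$ and $J^\T\otimes I$:
\begin{align*}
u_0\otimes u_1\otimes u_2&\mapsto\sum_{i,b}B_ie_b\otimes B_iu_1\otimes(u_2\otimes e_b\otimes u_0)\\
&\mapsto\sum_{i,j,b}B_ie_b\otimes B_iu_1\otimes(e_b^\T B_ju_0)B_ju_2.
\end{align*}
Thus $\|R_lR_{l'}\|\le\sigma^2$. For symmetric operators, the Cotlar--Stein lemma states that $\|\sum_lR_l\|\le\max_l\sum_{l'}\|R_lR_{l'}\|^{1/2}$. Hence $D$ has norm at most $\rho+n\sigma$ on the order $n$.

Each of $T,T^*,D$ maps distinct orders to orthogonal subspaces. On the polynomials of degree at most $2p-2$, the multiplication by $X$ therefore has norm at most $2\rho+8p\sigma$. Applying it $p$ times to the constant vectors $e_a$, we obtain
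$$\Ex\|X\|^{2p}\le\sum_{a=1}^r\Ex|X^pe_a|^2\le r(2\rho+8p\sigma)^{2p}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{tVol}(b)]
Adding $I$ to $L$ can only enlarge $\cB(L)$, so we may use Lemma \ref{lWeights} with $\beta=(k+2)/r$. Let $Y=\sum_i(g^\T B_ig)B_i$. By \eqref{eRep} with $K=I$, we have $Y=X+W^2$. For $z\in\cB(L)$, take $K\in L$ with $K\succeq zz^\T$ and $\tr K\le1$. Then \eqref{eRep} gives
$$(g^\T Wz)^2\le g^\T WKWg=\tr(KY)\le\|Y\|.$$
Urysohn's inequality states that $(\vol(\mathcal A)/\omega_r)^{1/r}$ is at most the average of the support function of a convex body $\mathcal A$ over the unit sphere. We apply it to $\mathcal A=W\cB(L)$ and bound the average by the quadratic mean:
$$\big(v(L)\det W\big)^{2/r}\le\frac1r\,\Ex\max_{z\in\cB(L)}(g^\T Wz)^2\le\frac{\Ex\|Y\|}r.$$
Let $p=\lceil\varepsilon^{-1}\log r\rceil\le2\varepsilon^{-1}\log r$. As $\sqrt\beta\ge\varepsilon^{-2}\log r$, we have $p\sigma\le8\varepsilon$, and Lemma \ref{lChaos} yields
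$$v(L)^{2/r}\le\frac\beta r\,\Ex\|Y\|\le\frac{k+2}{r^2}\Big(e^{\varepsilon/2}(2+64\varepsilon)+\frac4\beta\Big).$$
Both $1/k$ and $1/\beta$ are $O(\varepsilon)$, which completes the proof.
\end{proof}

\section{Examples}\label{sEx}

Let $f(x)=x$ on the unit ball of $\R^m$, $m\ge2$. Then $\lambda^*=1/m$, and we can take $E^*=I/m$ and $G=I$. We define $V(m,k)$ as the supremum, over all $k$-summaries, of the outer volume of the set of removable points divided by $\omega_m$. By Theorem \ref{tNec}, all the bounds of Theorem \ref{tVol} hold for $V(m,k)$ with $r=m$. In this model, Theorem \ref{tNec} also has a converse, at the cost of one design.

\begin{lemma}\label{lRealize}
Let $I\in L\subseteq\cS^m$ and $\dim L\le k$, and let $\mathcal Q$ be a compact subset of the interior of $\cB(L)$. There is a $k$-summary on the ball, with $Z=I/m$, $h=1/m$ and at most $m$ support points per design, for which every $x\in\mathcal Q$ satisfies \eqref{eTest}. In particular, $V(m,k)\ge v(L)$.
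\end{lemma}

\begin{proof}
Since the designs may be repeated, assume $\dim L=k$. In the space of the zero-trace elements of $L$, take the vertices $A_1,\ldots,A_k$ of a full-dimensional simplex with centroid $0$ and $\|A_j\|<1/m$. For $\eta\in(0,1)$, let $M_j=(1-\eta)(I/m+A_j)$. By the spectral decomposition, $M_j$ is the information matrix of an $m$-point design on the sphere of radius $\sqrt{1-\eta}$. Moreover, $\lambda=(1-\eta)/m<h$.

Let $s=\max_{x\in\mathcal Q}\|x\|_L^2<1$. For $x\in\mathcal Q$, adding a multiple of $I$ to the minimizer in \eqref{eNorm} gives $K\in L$ with $\tr K=1$ and $K\succeq xx^\T+(1-s)I/m$. Write $K=I/m+\sum_jy_jA_j$, where the $y_j\ge0$ are bounded uniformly in $x$. The right-hand side of \eqref{eTest} equals $(1-\eta)K-\eta(\sum_jy_j)I/m$. For a small enough $\eta$, it strictly dominates $xx^\T$ for all $x\in\mathcal Q$.
\end{proof}

\begin{theorem}\label{tBall}
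Let $m\ge2$, $1\le k\le m(m+1)/2$ and $\Delta=m(m+1)/2-k$.
\begin{itemize}
\item[(a)] We have $(m+2k)/(8m^2)\le V(m,k)^{2/m}\le e(m+2k)/m^2$.
\item[(b)] Let $m\to\infty$. If $k/(m\log^2m)\to\infty$ and $k/m^2\to0$, or if $k=\lceil m(\lceil m/q\rceil+1)/2\rceil$ for a fixed integer $q\ge1$, then
$$V(m,k)^{2/m}=(1+o(1))\,2k/m^2.$$
\item[(c)] If $1\le\Delta<m$, then $1/(4\sqrt\Delta)\le V(m,k)\le9/\sqrt\Delta$. If $\Delta=0$, then $V(m,k)=1$.
\item[(d)] If $m\le\Delta\le m^2/6$, then
$$(\Delta/m^2)^{2\Delta/m}\le V(m,k)\le3(\Delta/m^2)^{\Delta/(288m)}.$$
\end{itemize}
\end{theorem}

\begin{proof}
Only the lower bounds remain, and by Lemma \ref{lRealize} it is enough to find suitable subspaces. Let $L$ consist of all block-diagonal matrices with blocks of sizes $b_1,\ldots,b_q$, and split $x$ accordingly into $x_{(1)},\ldots,x_{(q)}$. For positive $\pi_j$ with sum one, the Cauchy--Schwarz inequality gives $xx^\T\preceq\bigoplus_jx_{(j)}x_{(j)}^\T/\pi_j$. Hence
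\begin{equation}\label{eBlocks}
\cB(L)\supseteq\Big\{x:\sum_j|x_{(j)}|^2/\pi_j\le1\Big\},\qquad v(L)\ge\prod_j\pi_j^{b_j/2}.
\end{equation}
In particular, $\cB(L)$ contains the ball of radius $q^{-1/2}$. If all $b_j\le b$, then $\dim L\le m(b+1)/2$.

(a) For $k<m$, the span of $I$ gives $V(m,k)^{2/m}\ge1/m$. For $k\ge m$, take $b=\lfloor2k/m\rfloor-1\in[1,m]$ and $q=\lceil m/b\rceil$. Then $V(m,k)^{2/m}\ge1/q\ge b/(2m)$, and $1+2k/m\le b+3\le4b$.

(b) In the first case, the same choice gives $1/q=(1+o(1))2k/m^2$. In the second case, use $q$ blocks of sizes at most $\lceil m/q\rceil$.

(c) For $\Delta=0$, take $L=\cS^m$. Otherwise, let $L$ be given by $K_{12}=\cdots=K_{1,\Delta+1}=0$. Let $g$ be a standard normal vector in $\R^m$, let $g'$ be its projection on the coordinates $2,\ldots,\Delta+1$, and put $u=\operatorname{sign}(g_1)e_1-g'/|g'|$. The matrix $gg^\T+|g_1||g'|uu^\T$ belongs to $L$, so $\|g\|_L^2\le|g|^2+2|g_1||g'|$. The equality in \eqref{eGauss} and Jensen's inequality give
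$$v(L)\ge\Ex e^{-|g_1||g'|}\ge\Ex e^{-|g_1|\sqrt\Delta}\ge e^{-1}\Pr(|g_1|\le\Delta^{-1/2})\ge\frac{0.68}{e\sqrt\Delta}\ge\frac1{4\sqrt\Delta}.$$

(d) Use two blocks of sizes $j$ and $m-j$, where $j=\lceil2\Delta/m\rceil\le3\Delta/m\le m/2$. The codimension of $L$ is $j(m-j)\ge\Delta$. With $\pi_1=j/m$ and $t=\Delta/m^2\le1/6$, we obtain from \eqref{eBlocks} that
$$v(L)\ge\big(j/(em)\big)^{j/2}\ge(2t/e)^{3\Delta/(2m)}\ge t^{2\Delta/m}.\qedhere$$
\end{proof}

\begin{example}
Suppose that the method of \cite{HarmanRosa}, or any other correct rule based on $1$-summaries, is applied repeatedly on the ball. The sphere is never deleted, so each bound \eqref{eBound} computed on the reduced design space is valid on the entire ball. By Theorem \ref{tVol}(a), each application removes at most the fraction $(1+m/2)m^{-m/2}$ of the original volume. Removing a half of the ball thus takes at least $m^{m/2}/(m+2)$ applications, for any sequence of designs.

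For $m=10$, this is more than $8000$ applications. In contrast, $55$ suitable designs used jointly in \eqref{eTest} remove any given compact subset of the open ball. The comparison concerns the number of designs only, as checking \eqref{eTest} is a semidefinite feasibility problem in $k$ variables.
\end{example}

\begin{example}
Let $f(x)=x$ and $\fX=\fX_0\cup\{x_1,\ldots,x_n\}$, where $n=m^5$, the $x_i$ are independent and uniform on the ball of radius $1/\sqrt2$, and $\fX_0$ is a finite subset of the unit ball that contains $e_1,\ldots,e_m$. We can again take $G=I$, and all the $x_i$ are redundant by a wide margin. Fix $\kappa\in(0,1/4)$ and let $m\to\infty$. We show that, with probability tending to one, the proportion of removable $x_i$ is $o(1)$ uniformly over all $\fX_0$ and all $k$-summaries with $k\le\kappa m^2$.

Consider the orthogonal projectors $P_L$ on the subspaces with $I\in L$ and $\dim L\le\kappa m^2+1$. They lie in the unit ball of a space of dimension at most $m^4$, equipped with the operator norm. Hence they contain an $m^{-2}$-net of size at most $(3m^2)^{m^4}$. Suppose that $\|P_L-P_{L'}\|\le m^{-2}$ and that $K\in L$ satisfies $K\succeq0$ and $\tr K\le1$. Then $P_{L'}K+m^{-2}I\in L'$ dominates $K$ and has trace at most $1+1/m$. Therefore $\cB(L)\subseteq(1+1/m)^{1/2}\cB(L')$.

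By Theorem \ref{tVol}(b), the point $x_i$ belongs to the latter set with probability at most $\sqrt e\,(4\kappa+o(1))^{m/2}=o(1)$. By Hoeffding's inequality, the observed proportions exceed these probabilities by at most $m^{-1/4}$ for all $L'$ in the net, except with probability at most $(3m^2)^{m^4}\exp(-2m^{9/2})\to0$. Theorem \ref{tNec} now gives the claim.

The constant $1/4$ is exact. Take two blocks of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ in \eqref{eBlocks}. Almost surely, Lemma \ref{lRealize} provides $m^2/4+O(m)$ designs that remove all the $x_i$, once their $O(m^3)$ support points are included in $\fX_0$.
\end{example}

The obstruction comes from the rank of the dual matrix, and our volume bounds say nothing if the smallest eigenvalue of an optimal information matrix is simple. In a general model, they restrict the region containing the removable regressors; the number of design points in that region depends on the model. On the ball, we have not determined the constant in the exponent of Theorem \ref{tBall}(d), nor the limit of $V(m,k)^{2/m}$ when $2k/m^2$ tends to a number in $(0,1)$ that is not the reciprocal of an integer.

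\end{document}
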